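\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[text={6.5in,8.5in},centering]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{finalremarks}{Final remarks}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\bb}{\mathrm{b}}
\newcommand{\BB}{\mathrm{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\capa}{cap}

\begin{document}

\title{Step size bounds and the optimal rate of metastability\\ for the Halpern type Proximal Point Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pinto's rate of metastability for the Halpern type proximal point algorithm in Hilbert spaces depends on a function $\bb$ bounding the step sizes from above, although Xu's convergence theorem needs no such bound. For fixed weights and a fixed rate of divergence of the step sizes, we show that $\bb$ can be dispensed with for a counterfunction $f$ exactly when a certain capacity of $f$ is unbounded. For the error-free iteration we determine the least possible bound for each $f$, up to a constant factor in the precision, both without $\bb$ and for every $\bb$ above an explicit threshold. For weights $1/(n+2)$, step sizes between $n$ and $2^n$ and precision $1/(k+1)$, the least bound has order $k^{2/(1-2\vartheta)}$ on windows of length $n^\vartheta$ with $0\le\vartheta<1/2$. On windows of length $\sqrt n$ it is a tower of exponentials of height $\Theta(k^2)$. The lower bounds come from linear operators in finite dimensions. For subdifferentials, with the same weights and nondecreasing window lengths, the threshold for dispensing with $\bb$ moves from $\sqrt n$ to $n$.\\

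\noindent{\em Keywords:} Proximal point algorithm; Metastability; Proof mining; Lower bounds.\\

\noindent{\it Mathematics Subject Classification}: 47H05; 47H09; 47J25; 03F10.
\end{abstract}

\section{Introduction}

Consider a maximal monotone operator $\A$ on a real Hilbert space $X$, with a nonempty set $S$ of zeros and resolvents $J_\beta:=(Id+\beta\A)^{-1}$. Rockafellar's proximal point algorithm \cite{Roc} approaches $S$ by applying resolvents repeatedly, but its convergence may be only weak \cite{Gul}. Kamimura and Takahashi \cite{KT} and Xu \cite{Xu} obtained strong convergence by pulling each iterate towards the starting point. With weights $(\alpha_n)\subset\,]0,1[$, step sizes $(\beta_n)\subset\R^+$ and errors $(e_n)\subset X$, their iteration is
\begin{equation}\label{hppa}\tag{HPPA}
x_{n+1}:=\alpha_nx_0+(1-\alpha_n)(J_{\beta_n}(x_n)+e_n).
\end{equation}

\begin{theorem}[Xu {\cite[Theorem 5.1]{Xu}}]\label{xu}
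If {\rm(C1)} $\alpha_n\to0$, {\rm(C2)} $\sum\alpha_n=\infty$, {\rm(C3)} $\beta_n\to\infty$ and {\rm(C4)} $\sum\|e_n\|<\infty$, then $(x_n)$ converges in norm to the projection of $x_0$ onto $S$.
\end{theorem}

Computable rates of convergence are not to be expected for such iterations \cite{Neu}. Proof mining \cite{Koh08} supplies instead a rate of metastability in the sense of Tao \cite{Tao}: a functional $\Phi$ such that, for every $k\in\N$ and every counterfunction $f$,
\begin{equation}\label{meta}
\exists n\le\Phi(k,f)\ \forall i,j\in[n,f(n)]\ \Big(\|x_i-x_j\|\le\frac1{k+1}\Big).
\end{equation}
Pinto \cite{Pin} extracted such a functional from the proof of Theorem~\ref{xu}. Besides a bound on the distance from $x_0$ to $S$ and rates for (C1)--(C4), it takes one more input, a monotone function $\bb:\N\to\N$ with
\begin{equation}\label{q3p}\tag{Q3$'$}
\forall n\in\N\ \big(\beta_n\le\bb(n)\big).
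\end{equation}
The bound is computed by iterating, on the order of $k^4$ times, a function built from $f$ and $\bb$. So for $\bb(n)=2^n$ it is a tower of exponentials, even when $f(n)=n+1$. The rates of Kohlenbach \cite{Koh20} in Banach spaces and of Sipo\c s \cite{Sip} in CAT(0) spaces also take upper bounds on the step sizes as input. Leu\c stean and Pinto \cite{LP} treat convergent step sizes, and Dumitru and Leu\c stean \cite{DL} treat a generalized Halpern iteration of a single map. All these results are upper bounds. We know of no earlier lower bound for the rates of metastability of \eqref{hppa}.

The goal of this paper is to decide when \eqref{q3p} is needed and what it costs. We fix arbitrary weights satisfying (C1) and (C2) and an arbitrary rate for (C3), and consider monotone $f$ with $f(n)>n$. For the error-free iteration we determine the least bound in \eqref{meta} for each $f$, up to a constant factor in $k+1$. Theorem~\ref{main1} does this without \eqref{q3p}. Theorem~\ref{main2} does it with \eqref{q3p}, for every $\bb$ above an explicit threshold.

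For example, take $\alpha_n=1/(n+2)$, $\beta_n\ge n$, $e_n=0$ and $f(n)=n+g(n)$ with $g\ge1$ monotone. Then the following hold (Corollary~\ref{standard} and Theorem~\ref{main3}).
\begin{itemize}
\item A bound that does not use \eqref{q3p} exists for all $k$ if and only if $\liminf g(n)/\sqrt n=0$. If only subdifferentials are allowed, the criterion becomes $\liminf g(n)/n=0$.
\item For $\bb(n)=2^n$ and $g(n)=\lceil(n+1)^\vartheta\rceil$, the least bound has order $k^{2/(1-2\vartheta)}$ if $0\le\vartheta<1/2$. It is a tower of twos of height $\Theta(k^2)$ if $\vartheta=1/2$.
\end{itemize}
Thus the tower in Pinto's bound cannot be avoided, and it appears already for windows of length $\sqrt n$.

The square root comes from rotations. A resolvent of a skew operator in the plane turns a vector by an angle $\theta$ and shortens it by about $\theta^2/2$, while the anchor can restore a length of about $\alpha_n$. Suitably chosen step sizes therefore keep the iterates turning at a speed of order $\sqrt{\alpha_n}$, for as long as \eqref{q3p} permits.

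Several ingredients have precedents. Rotations are the classical test case for the proximal point algorithm \cite{BL}. Placing widely separated frequencies on orthogonal coordinates is familiar from fluctuations of ergodic averages (see \cite{AR}). Our capacity is modelled on the extremal length of a network \cite{Duf}. The use of $\|x_0-J_t(x_0)\|^2$ as a bounded increasing potential comes from Kohlenbach's analysis \cite[Theorem 4.2]{Koh11} of Halpern's proof of Browder's theorem.

The next section introduces the capacity and proves the lemmas behind the upper and lower bounds. Section 3 contains the main results.

\section{Preliminaries}

Intervals of indices consist of natural numbers, and a function on $\N$ is monotone if it is nondecreasing. We fix $(\alpha_n)\subset\,]0,1[$ satisfying (C1) and (C2), and a monotone unbounded function $\BB:\N\to\N$. As in \cite{Pin}, the quantitative form of (C3) is
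\begin{equation}\label{q3}\tag{Q3}
\forall k\in\N\ \forall n\ge\BB(k)\ \big(\beta_n\ge k\big).
\end{equation}
Equivalently, $\beta_n\ge\ell_n$ for all $n$, where $\ell_n:=\max(\{0\}\cup\{k:\BB(k)\le n\})$. The sequence $(\ell_n)$ is monotone and tends to infinity. A \emph{counterfunction} is a monotone $f:\N\to\N$ with $f(n)>n$ for all $n$. We write $W_n:=[n,f(n)[$ for its $n$-th window.

\subsection{Least bounds and capacity}

An \emph{instance} is an iteration \eqref{hppa}, for any Hilbert space and any maximal monotone operator, such that $e_n\equiv0$, \eqref{q3} holds and $\|x_0-p\|\le1$ for some $p\in S$. The last condition is a normalization: replacing $1$ by $\mathcal D$ rescales all distances by $\mathcal D$. A \emph{$\bb$-instance} is an instance that also satisfies \eqref{q3p}. Put $\osc(m,n):=\max_{i,j\in[m,n]}\|x_i-x_j\|$ and
\[
\omega(N,f):=\sup\ \min_{n\le N}\osc(n,f(n)),\qquad
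\Phi^*(k,f):=\min\Big\{N:\omega(N,f)\le\frac1{k+1}\Big\}\in\N\cup\{\infty\},
\]
where the supremum is over all instances. Thus $\Phi^*(k,f)$ is the least bound in \eqref{meta} that is valid for all instances. Using $\bb$-instances instead, we define $\omega_\bb$ and $\Phi^*_\bb$.

For a sequence $v$ of nonnegative reals, let
\[
Q_0(v):=0,\qquad Q_{n+1}(v):=(1-\alpha_n)Q_n(v)+v_n^2,\qquad |v|_\alpha:=\sup_nQ_n(v)^{1/2}.
\]
Each $Q_n^{1/2}$ is a weighted Euclidean seminorm, so $|\cdot|_\alpha$ is homogeneous, subadditive and increasing in $v$. Moreover $v_n\le|v|_\alpha$, $|\one_{\{n\}}|_\alpha=1$ and $|(\sqrt{\alpha_n})_n|_\alpha\le1$.

For a finite set $T\subset\N$, call $v$ \emph{admissible for $T$} if $\sum_{i\in W_n}v_i\ge1$ for all $n\in T$. The \emph{capacity} of $f$ on $T$ is
\[
\capa(f,T):=\inf\{|v|_\alpha^2: v\text{ is admissible for }T\}<\infty .
\]
For an instance, put $\Delta_n:=\|x_{n+1}-x_n\|$. Since $\osc(n,f(n))\le\sum_{i\in W_n}\Delta_i$, we have for $\varepsilon\ge0$ and $I\subset\N$
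\begin{equation}\label{path}
\forall n\in T\,\big(W_n\subset I\ \land\ \osc(n,f(n))\ge\varepsilon\big)\ \to\ \varepsilon^2\capa(f,T)\le|\Delta\one_I|_\alpha^2 .
\end{equation}

\subsection{Lemmas}

Fix an instance and let $\mathbb B$ be the closed unit ball centered at $p$. Write
\[
y_n:=J_{\beta_n}(x_n),\qquad z_t:=J_t(x_0),\qquad\rho(t):=\|x_0-z_t\|^2 .
\]
Resolvents are firmly nonexpansive and fix $p$. So they map $\mathbb B$ into itself and move its points by at most $1$. Hence $x_n,y_n,z_t\in\mathbb B$, $\osc\le2$ and $\rho\le1$. The monotonicity of $\A$ at $z_s$ and $z_t$, together with the Cauchy--Schwarz inequality, gives
\[
\big(\sqrt{\rho(t)}-\sqrt{\rho(s)}\big)\big(\sqrt{\rho(s)}/s-\sqrt{\rho(t)}/t\big)\ge0 .
\]
It follows that $\rho$ is nondecreasing.

\begin{lemma}\label{basic}
Let $z\in\mathbb B$ and $w\in\A(z)$. For all $s>0$ and $n\in\N$,
\begin{gather}
\|x_0-z\|^2\ge\rho(s)-4s\|w\|,\label{far}\\
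\|x_{n+1}-z\|^2+\tfrac12\Delta_n^2\le(1-\alpha_n)\|x_n-z\|^2+\alpha_n\big(\|x_0-z\|^2-\|x_0-y_n\|^2+8\alpha_n\big)+4\beta_n\|w\|.\label{energy}
\end{gather}
\end{lemma}

\begin{proof}
Since $(x_0-z_s)/s\in\A(z_s)$, monotonicity gives
\[
\|x_0-z\|^2\ge\rho(s)+2\langle x_0-z_s,z_s-z\rangle\ge\rho(s)+2s\langle w,z_s-z\rangle,
\]
and \eqref{far} follows. Since $(x_n-y_n)/\beta_n\in\A(y_n)$, we have in the same way
\[
\|y_n-z\|^2+\|x_n-y_n\|^2=\|x_n-z\|^2-2\langle x_n-y_n,y_n-z\rangle\le\|x_n-z\|^2+4\beta_n\|w\|.
\]
To obtain \eqref{energy}, combine this with $\|x_0-y_n\|\le2$ and the two relations
\begin{align*}
\|x_{n+1}-z\|^2&=\alpha_n\|x_0-z\|^2+(1-\alpha_n)\|y_n-z\|^2-\alpha_n(1-\alpha_n)\|x_0-y_n\|^2,\\
\tfrac12\Delta_n^2&=\tfrac12\|\alpha_n(x_0-x_n)+(1-\alpha_n)(y_n-x_n)\|^2\le4\alpha_n^2+(1-\alpha_n)\|x_n-y_n\|^2.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{local}
\begin{enumerate}[\rm(i)]
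\item $|\Delta|_\alpha^2\le18$.
\item Let $0<s\le t$ and $r\ge0$, and assume that $\|x_0-y_n\|^2\ge\rho(s)+8\alpha_n-r$ for all $n\in[m,m'[$. Then, for all $n\in[m,m']$,
\[
\|x_n-z_t\|^2+\tfrac12Q_n(\Delta\one_{[m,\infty[})\le\rho(t)-\rho(s)+r+4\prod_{i=m}^{n-1}(1-\alpha_i)+\frac4t\sum_{i=m}^{n-1}\beta_i .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $D_n:=\|x_n-p\|^2+\frac12Q_n(\Delta)$. By \eqref{energy} with $z=p$ and $w=0$, we have $D_{n+1}\le(1-\alpha_n)D_n+9\alpha_n$. Since $D_0\le1$, we get $D_n\le9$ for all $n$.

(ii) Now let $D_n$ be the left-hand side, so that $D_m\le4$. Apply \eqref{energy} with $z=z_t$ and $w=(x_0-z_t)/t$. For $n\in[m,m'[$ it gives
\[
D_{n+1}\le(1-\alpha_n)D_n+\alpha_n(\rho(t)-\rho(s)+r)+4\beta_n/t,
\]
and the result follows by induction.
\end{proof}

We turn to the components of the examples. The first one deals with the finitely many indices at which $\alpha_n$ is not yet small.

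\begin{lemma}\label{initial}
For every $M$ there are $c_0>0$ and $\beta_n\in\{\ell_n+\frac12,\ell_n+1\}$, $n<M$, such that the error-free iteration for $\A=Id$ on $\R$ with $x_0=1$ satisfies $|x_{n+1}-x_n|\ge c_0$ for all $n<M$.
\end{lemma}

\begin{proof}
The iterates are positive, so at each step the two choices of $\beta_n$ give different values of $x_{n+1}$. Choose one with $x_{n+1}\ne x_n$.
\end{proof}

Next regard $\C$ as a real Hilbert space. Multiplication by $-\ii\lambda$, for $\lambda>0$, is a skew linear operator and hence is maximal monotone. Its error-free iteration from $\xi_0=1$ is
\begin{equation}\label{rot}
\xi_{n+1}=\alpha_n+(1-\alpha_n)\frac{\xi_n}{1-\ii\tau_n},
\end{equation}
with $\tau_n=\lambda\beta_n$. By induction,
\begin{equation}\label{asleep}
|\xi_n|\le1\quad\text{and}\quad|\xi_n-1|\le\lambda\sum_{i<n}\beta_i .
\end{equation}
The next lemma is the core of the lower bounds. It says that \eqref{rot} can be driven at any speed profile $v$ with $|v|_\alpha\le1$, up to an absolute constant. From now on $\delta:=10^{-5}$.

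\begin{lemma}\label{steer}
Assume that $\alpha_n\le\delta^4$ for $n\ge M$ and that $|v|_\alpha\le1$. There are $\tau_n\in[\alpha_n,1]$, $n\ge M$, with the following property. Let $\xi_M,\dots,\xi_{M'}$ satisfy \eqref{rot}, $|\xi_M|\le1$ and $|\xi_M-1|\le1/8$. If $M\le m<m'\le M'$, $0<\sigma\le1$ and $\sum_{i=m}^{m'-1}v_i\ge\sigma$, then
\[
\exists q\in[m,m']\ \big(|\xi_q-\xi_m|\ge\delta\sigma/4\big).
\]
\end{lemma}

\begin{proof}
Put $w_n:=\delta(v_n+\sqrt{\alpha_n})$. Then $w_n\le|w|_\alpha\le2\delta$ and $\sum w_n=\infty$, and $\alpha_n\le\delta w_n$ for $n\ge M$. Cut $[M,\infty[$ into consecutive blocks, each with $w$-sum between $1/256$ and $1/128$. Group these into consecutive \emph{rounds} of $16$ blocks, so that every round has $w$-sum at most $1/8$.

Let $\Pi_n:=\prod_{i<n}(1-\alpha_i)$ and $\kappa_i:=\alpha_i/\Pi_{i+1}$. In each round select a block of least $\kappa$-sum, and call its indices \emph{fast}. Put $\theta_n:=w_n$ if $n\ge M$ is not fast, and $\theta_n:=0$ if $n<M$. On the selected block put $\theta_n:=Kw_n$, with $K$ chosen so that the $\theta$-sum of the round is $2\pi$. Then $1\le K\le512\pi$, so for $n\ge M$
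\[
w_n\le\theta_n\le|\theta|_\alpha\le1024\pi\delta<1/30 .
\]
Define $\tau_n:=\tan\theta_n\in[\alpha_n,1]$ and $\Theta_n:=\sum_{i<n}\theta_i$. If $n\ge M$ is not fast, then $\Theta_{n+1}$ is within $1/8$ of $2\pi\mathbb Z$.\\

\textbf{Claim:} The numbers $\zeta_n:=e^{-\ii\Theta_n}\xi_n$ satisfy $|\zeta_n|\ge1/2$ and $|\zeta_{n+1}-\zeta_n|\le\theta_n/50$.

\textbf{Proof of the Claim:} Since $(1-\ii\tan\theta_n)^{-1}=e^{\ii\theta_n}\cos\theta_n$, we have
\[
\zeta_{n+1}=\alpha_ne^{-\ii\Theta_{n+1}}+(1-\alpha_n)\cos\theta_n\,\zeta_n .
\]
In particular $|\zeta_n|\le1$, and $|\zeta_{n+1}-\zeta_n|\le2\alpha_n+\theta_n^2/2\le(2\delta+1/60)\theta_n\le\theta_n/50$. Furthermore,
\[
|\zeta_{n+1}-1|\le(1-\alpha_n)|\zeta_n-1|+\tfrac12\theta_n^2+\alpha_n\big(\tfrac18+2\cdot\one_{\rm fast}(n)\big).
\]
Iterating this from $\zeta_M=\xi_M$ gives
\[
|\zeta_n-1|\le\tfrac18+\tfrac12|\theta|_\alpha^2+\tfrac18+2\sum_{i<n,\ i\text{ fast}}\Pi_n\kappa_i .
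\]
The numbers $\Pi_n\kappa_i=\alpha_i\prod_{i<l<n}(1-\alpha_l)$, $i<n$, add up to at most $1$. By the choice of the fast blocks, the rounds contained in $[M,n[$ contribute at most $1/16$ to the last sum. At most one further round contributes, and it adds at most its $\alpha$-sum, which is at most $\delta/8$. Hence $|\zeta_n-1|\le\frac38+\frac1{1800}+\frac\delta4<\frac12$.\hfill$\blacksquare$\\

Since $\theta_i\ge\delta v_i$, there is a least $q\in\,]m,m']$ with $\phi:=\Theta_q-\Theta_m\ge\delta\sigma$. By minimality, $\phi\le\delta+1/30<\pi$. The Claim now yields
\[
|\xi_q-\xi_m|=|e^{\ii\phi}\zeta_q-\zeta_m|\ge|e^{\ii\phi}-1|\,|\zeta_m|-|\zeta_q-\zeta_m|\ge\frac\phi\pi-\frac\phi{50}\ge\frac{\delta\sigma}4.\qedhere
\]
\end{proof}

\section{Main results}

We begin with step sizes that are not bounded from above.

\begin{theorem}\label{main1}
There is $c>0$, depending only on $(\alpha_n)$ and $\BB$, such that for every counterfunction $f$ and every $N\in\N$,
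\[
\frac{c}{\sqrt{1+\capa(f,[0,N])}}\le\omega(N,f)\le\frac{5}{\sqrt{1+\capa(f,[0,N])}} .
\]
The lower bound is witnessed by a linear operator on $\R^3$.
\end{theorem}

\begin{proof}
For any instance, the number $\varepsilon:=\min_{n\le N}\osc(n,f(n))$ satisfies $\varepsilon^2\le4$. By \eqref{path} and Lemma~\ref{local}(i), it also satisfies $\varepsilon^2\capa(f,[0,N])\le18$. Adding these gives the upper bound.

For the lower bound, fix $M$ such that $\alpha_n\le\delta^4$ for $n\ge M$. Take $c_0$ and $\beta_0,\dots,\beta_{M-1}$ from Lemma~\ref{initial}. Put $R:=1+\capa(f,[0,N])^{1/2}$ and choose $v$ admissible for $[0,N]$ with $|v|_\alpha\le R$. Apply Lemma~\ref{steer} to $v/R$ to obtain $(\tau_n)$. Choose $\lambda>0$ so small that
\[
\lambda\sum_{n<M}\beta_n\le\frac18\qquad\text{and}\qquad\frac{\tau_n}\lambda\ge\ell_n\ \text{ for all }n\in[M,f(N)[ .
\]
Let $\beta_n:=\tau_n/\lambda$ for $n\in[M,f(N)[$, and $\beta_n:=\ell_n+1$ at all indices not yet covered.

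On $X=\R\times\C$ take $\A(a,\xi):=(a,-\ii\lambda\xi)$ and $x_0:=(1,1)/\sqrt2$. This is an instance, with $p=0$. If $n<M$, the first coordinate gives $\osc(n,f(n))\ge c_0/\sqrt2$. If $M\le n\le N$, then \eqref{asleep} and Lemma~\ref{steer} with $\sigma=1/R$ give $\osc(n,f(n))\ge\delta/(4\sqrt2R)$. Since $R^2\le2(1+\capa(f,[0,N]))$, we may take $c:=\frac12\min\{c_0,\delta/4\}$.
\end{proof}

This decides when \eqref{q3p} can be removed, and the answer is the same in the presence of errors.

\begin{corollary}\label{removal}
For a counterfunction $f$ the following are equivalent.
\begin{enumerate}[\rm(i)]
\item $\capa(f,[0,N])\to\infty$ as $N\to\infty$.
\item $\Phi^*(k,f)<\infty$ for every $k$.
\item For every $k$ there is a bound in \eqref{meta} for the iterations \eqref{hppa} with \eqref{q3}, {\rm(C4)} and ${\rm dist}(x_0,S)\le1$ that depends on the iteration only through $(\alpha_n)$, $\BB$, an upper bound $\mathcal E$ on $\sum\|e_n\|$ and a Cauchy rate ${\rm E}$ for this series.
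\end{enumerate}
For every choice of $(\alpha_n)$ and $\BB$ there is a counterfunction for which these conditions fail.
\end{corollary}

\begin{proof}
Theorem~\ref{main1} shows that (i) and (ii) are equivalent, and (iii) clearly implies (ii).

Assume (i). Let $(x_n')$ be an iteration with errors, and let $(x_n)$ be the corresponding instance. From $\|x'_{n+1}-x_{n+1}\|\le(1-\alpha_n)\|x_n'-x_n\|+\|e_n\|$ we get
\[
\|x_n'-x_n\|\le\mathcal E\prod_{i=m}^{n-1}(1-\alpha_i)+\sum_{i\ge m}\|e_i\|\qquad(n\ge m).
\]
So there is $M$, determined by $k$, $(\alpha_n)$, $\mathcal E$ and ${\rm E}$, such that $\|x'_n-x_n\|\le1/(4(k+1))$ for all $n\ge M$. Adding $\one_{[0,M[}$ to an admissible sequence shows that $\capa(f,[0,N])^{1/2}\le\capa(f,[M,N])^{1/2}+M$. Hence there is $N\ge M$ with $\capa(f,[M,N])\ge72(k+1)^2$. By \eqref{path} and Lemma~\ref{local}(i), some $n\in[M,N]$ has $\osc(n,f(n))\le1/(2(k+1))$. Thus $N$ is a bound in \eqref{meta} for $(x_n')$.

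For the last assertion, let $f(n)$ be least with $\sum_{i=n}^{f(n)-1}\sqrt{\alpha_i}\ge1$. Then $(\sqrt{\alpha_i})$ is admissible for every $T$, so all capacities of $f$ are at most $1$.
\end{proof}

We now impose \eqref{q3p}. It limits the time during which a single rotation can be kept going, and we divide $\N$ into epochs accordingly. Fix a strictly increasing $\mu:\N\to\N$ such that
\begin{equation}\label{mu}
\alpha_n\mu(M)\ge\ell_n+1\quad\text{whenever }n\le M .
\end{equation}
Fix also $G:\N\to\N$ such that, for every $M\ge1$,
\[
G(M)\ge2M,\qquad\prod_{i=M}^{G(M)-1}(1-\alpha_i)\le\frac1M,\qquad\forall n\ge G(M)\ \Big(\alpha_n\le\frac1M\ \land\ \ell_n\ge M^2\mu(M)\Big).
\]
Such functions exist by (C1), (C2) and $\ell_n\to\infty$. Call a monotone $\bb:\N\to\N$ \emph{large} if $\bb(n)>\ell_n$ for all $n$ and $\bb(n)\ge\mu(G(n))$ for all but finitely many $n$.

Given a large $\bb$, let $N_0:=0$. Fix $N_1\ge8$ such that $\bb(n)\ge\mu(G(n))$ and $\alpha_n\le\delta^4$ for all $n\ge N_1$, and define
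\[
N_{j+1}:=\max\{M:\mu(M)\le\bb(N_j)\}\qquad(j\ge1).
\]
The $j$-th \emph{epoch} is $I_j:=[N_j,N_{j+1}[$, and we write $\mu_j:=\mu(N_j)$. For $j\ge1$ we have $N_{j+1}\ge G(N_j)\ge2N_j$, and therefore
\begin{gather}
\mu_{j+1}\le\bb(N_j)<\mu_{j+2},\qquad\mu_{j+1}\ge\ell_{N_{j+1}}\ge N_j^2\mu_j,\label{scales}\\
\prod_{i\in I_j}(1-\alpha_i)\le\frac1{N_j},\qquad\alpha_n\le\frac1{N_j}\ \text{ for }n\ge N_{j+1}.\label{decay}
\end{gather}

For a counterfunction $f$, let $m_0:=0$ and let $m_{r+1}$ be the least $N_j$ with $N_j\ge f(m_r)$. For $N\in\N$ define
\[
h:=\#\{r:m_r\le N\},\qquad T_j:=\{n\le N:W_n\subset I_j\},\qquad H(N,f):=h+\sum_j\capa(f,T_j).
\]
The sum has finitely many nonzero terms, and $h\ge1$.

\begin{theorem}\label{main2}
Let $\bb$ be large. There is $c>0$, depending only on $(\alpha_n)$, $\BB$ and $N_1$, such that for every counterfunction $f$ and every $N\in\N$,
\[
\frac c{\sqrt{H(N,f)}}\le\omega_\bb(N,f)\le\frac{12}{\sqrt{H(N,f)}} .
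\]
The lower bound is witnessed by a linear operator on a space of dimension at most $2h+1$. Consequently,
\[
\min\{N:H(N,f)\ge c^2(k+1)^2\}\le\Phi^*_\bb(k,f)\le\min\{N:H(N,f)\ge144(k+1)^2\}.
\]
\end{theorem}

\begin{proof}
The upper bound is proved in the first two claims and the lower bound in the third. Consider a $\bb$-instance and put $\varepsilon:=\min_{n\le N}\osc(n,f(n))$. For $3\le j\le j'$ define
\[
\eta(j,j'):=\rho(\mu_{j'+4})-\rho(\mu_{j-2})+\frac{20}{N_{j-2}} .
\]

\textbf{Claim 1:} $\osc(N_j,N_{j'+1})^2\le4\eta(j,j')$ and $|\Delta\one_{I_j}|_\alpha^2\le2\eta(j,j)$.

\textbf{Proof of Claim 1:} Put $s:=\mu_{j-2}$ and $t:=\mu_{j'+4}$, and let $n\ge N_{j-1}$. By \eqref{scales} and \eqref{decay}, both $s/\beta_n$ and $\alpha_n$ are at most $1/N_{j-2}$. The element $(x_n-y_n)/\beta_n$ of $\A(y_n)$ has norm at most $1/\beta_n$, so \eqref{far} gives $\|x_0-y_n\|^2\ge\rho(s)-4/N_{j-2}$. Thus Lemma~\ref{local}(ii) applies with $m=N_{j-1}$, $m'=N_{j'+1}$ and $r=12/N_{j-2}$.

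For $n\ge N_j$, the product in that lemma is at most $1/N_{j-1}$. By \eqref{q3p} and \eqref{scales},
\[
\sum_{i<N_{j'+1}}\beta_i\le N_{j'+1}\bb(N_{j'+1})\le N_{j'+3}\mu_{j'+3}\le\frac t{N_{j-2}} .
\]
Hence
\[
\|x_n-z_t\|^2+\tfrac12Q_n(\Delta\one_{[N_{j-1},\infty[})\le\eta(j,j')\qquad\text{for all }n\in[N_j,N_{j'+1}].
\]
This gives the first inequality. Taking $j'=j$ gives the second, because $Q_n(\Delta\one_{I_j})$ is zero for $n\le N_j$ and nonincreasing for $n\ge N_{j+1}$.\hfill$\blacksquare$\\

\textbf{Claim 2:} $\varepsilon^2H(N,f)\le132$.

\textbf{Proof of Claim 2:} For any family of pairwise disjoint intervals $[j,j']\subset[3,\infty[$ we have
\begin{equation}\label{eleven}
\sum\eta(j,j')\le6+20\sum_{l\ge1}\frac1{N_l}\le11 .
\end{equation}
Indeed, the increment $\rho(\mu_{l+1})-\rho(\mu_l)$ is counted only by intervals that meet $[l-3,l+2]$, and there are at most six of those. The increments are nonnegative and add up to at most $1$.

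By \eqref{path}, $\varepsilon^2\capa(f,T_j)\le|\Delta\one_{I_j}|_\alpha^2$. Use Lemma~\ref{local}(i) for $j\le2$, and Claim 1 with \eqref{eleven} for $j\ge3$. This gives $\varepsilon^2\sum_j\capa(f,T_j)\le54+22$.

For each $r<h$ write $m_r=N_j$ and $m_{r+1}=N_{j'+1}$. The resulting intervals $[j,j']$ are pairwise disjoint, and $\varepsilon\le\osc(m_r,f(m_r))\le\osc(N_j,N_{j'+1})$. At most three of them have $j\le2$. So Claim 1, \eqref{eleven} and $\varepsilon\le2$ give $\varepsilon^2h\le12+44$.\hfill$\blacksquare$\\

\textbf{Claim 3:} Let $c_0$ be given by Lemma~\ref{initial} for $M=N_1$. There is a $\bb$-instance, with a linear operator in dimension at most $2h+1$, such that
\[
\forall n\le N\ \Big(\osc(n,f(n))\ge\frac{\min\{c_0,\delta/4\}}{\sqrt{19H(N,f)}}\Big).
\]

\textbf{Proof of Claim 3:} We first define the step sizes. On $I_0$ take them from Lemma~\ref{initial}. They are at least $\ell_n$ and at most $\min\{\bb(n),\mu_1\}$.

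Let $j\ge1$ and $R_j:=3+\capa(f,T_j)^{1/2}$. Take a sequence that is supported in $I_j$, is admissible for $T_j$ and has norm at most $R_j-2$. Add $1$ at the first and at the last index of $I_j$, divide by $R_j$, and call the result $v^j$. Then $|v^j|_\alpha\le1$. A window that meets $I_j$ either lies in $I_j$ or contains its first or last index. Hence
\begin{equation}\label{mass}
n\le N\ \land\ W_n\cap I_j\ne\emptyset\ \to\ \sum_{i\in W_n\cap I_j}v^j_i\ge\frac1{R_j}.
\end{equation}
Apply Lemma~\ref{steer} to $v^j$ with $M=N_j$, obtaining $(\tau_n^j)$, and put $\beta_n:=\mu_{j+1}\tau^j_n$ for $n\in I_j$. By \eqref{mu} and \eqref{scales},
\[
\ell_n\le\alpha_n\mu_{j+1}\le\beta_n\le\mu_{j+1}\le\bb(n)\qquad(n\in I_j).
\]
So \eqref{q3} and \eqref{q3p} hold.

Next we define the operator. For $r<h$ let $j_r$ be given by $m_{r+1}=N_{j_r+1}$, and let $\mathcal J:=\{j_r:r<h\}\setminus\{0\}$. On $X:=\R\times\C^{\mathcal J}$, let $\A$ act as the identity on $\R$ and as multiplication by $-\ii/\mu_{j+1}$ on the coordinate $j\in\mathcal J$. It is linear and monotone, hence maximal monotone, and $0\in S$. Start from the unit vector
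\[
x_0:=\frac1R\big(1,(R_j)_{j\in\mathcal J}\big),\qquad\text{where}\quad R^2:=1+\sum_{j\in\mathcal J}R_j^2\le1+18h+2\sum_j\capa(f,T_j)\le19H(N,f).
\]

Let $n\le N$. If $n<N_1$, the first coordinate gives $\osc(n,f(n))\ge c_0/R$. Otherwise choose $r<h$ with $m_r\le n<m_{r+1}$ and put $j:=j_r\in\mathcal J$. Since $n<N_{j+1}$ and $f(n)\ge f(m_r)>N_j$, the window $W_n$ meets $I_j$.

The $j$-th coordinate of the iteration is $R_j/R$ times the sequence $(\xi_i)$ of \eqref{rot} with $\lambda=1/\mu_{j+1}$. All step sizes before $N_j$ are at most $\mu_j$. So \eqref{asleep} and \eqref{scales} give
\[
|\xi_{N_j}-1|\le\frac{N_j\mu_j}{\mu_{j+1}}\le\frac1{N_j}\le\frac18 .
\]
On $I_j$ we have $\lambda\beta_i=\tau_i^j$. Lemma~\ref{steer} and \eqref{mass} therefore yield
\[
\osc(n,f(n))\ge\frac{R_j}R\cdot\frac\delta{4R_j}=\frac\delta{4R}.\tag*{$\blacksquare$}
\]

Claims 2 and 3 give the estimates for $\omega_\bb$. Those for $\Phi_\bb^*$ follow from its definition.
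\end{proof}

For the usual weights, both theorems can be made explicit. We write $\bb^{(r)}$ for the $r$-fold iterate of $\bb$.

\begin{corollary}\label{standard}
Let $\alpha_n=1/(n+2)$ and $\BB(k)=k$. Let $\bb$ be monotone, with $\bb(n)>n$ for all $n$ and $\bb(n)\ge n^9$ for all but finitely many $n$. Let $f(n)=n+g(n)$, where $g:\N\to\N$ is monotone and $g\ge1$.
\begin{enumerate}[\rm(i)]
\item $\Phi^*(k,f)<\infty$ for all $k$ if and only if $\liminf g(n)/\sqrt n=0$.
\item If $g(n)=\lceil(n+1)^\vartheta\rceil$ with $0\le\vartheta<1/2$, then both $\Phi^*(k,f)$ and $\Phi_\bb^*(k,f)$ are $\Theta(k^{2/(1-2\vartheta)})$ as $k\to\infty$.
\item If $\sqrt n\le g(n)\le\bb(n)$ for all $n$, then there are $c_1,c_2>0$ such that, for all sufficiently large $k$,
\[
\bb^{(\lfloor c_1k^2\rfloor)}(0)\le\Phi^*_\bb(k,f)\le\bb^{(\lceil c_2k^2\rceil)}(0).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Here $Q_n(v)=\frac1{n+1}\sum_{i<n}(i+2)v_i^2$. With $\Gamma_N:=\max_{n\le N}n/g(n)^2$, we show that
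\begin{equation}\label{capest}
\frac{\Gamma_N-1}8\le\capa(f,[0,N])\le\Gamma_N+2 .
\end{equation}
For the upper estimate take $v_i:=\sqrt{(\Gamma_N+2)/(i+2)}$. It satisfies $|v|_\alpha^2\le\Gamma_N+2$. It is admissible for $[0,N]$ because $(n+g(n)+1)/g(n)^2\le\Gamma_N+2$ for $n\le N$.

For the lower estimate, let $v$ be admissible, $n\le N$ and $d:=g(n)$. We may assume $d\le n$, since otherwise $n/d^2<1$. Consider the intervals $[m,m+d[$ with $m=n,n-d,n-2d,\dots$ and $m\ge n/2$. They are disjoint and there are at least $n/(2d)$ of them. Each contains $W_m$, so on each of them $\sum v_i^2\ge1/d$. Thus
\[
Q_{n+d}(v)\ge\frac{n/2+2}{2n+1}\cdot\frac n{2d^2}\ge\frac n{8d^2},
\]
which proves \eqref{capest}. Part (i) follows by Corollary~\ref{removal}.

Since $\ell_n=n$, we may take $\mu(M)=(M+2)^2$ and $G(M)=(M+2)^4$. Then $\bb$ is large. Put $\nu(N):=\#\{j:N_j\le N\}$. Note that $h\le\nu(N)$, and that $T_j=\emptyset$ if $N_j>N$.

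(ii) Here $\Gamma_N=\Theta(N^{1-2\vartheta})$ and $\Gamma_N\le N^{1-2\vartheta}$. Theorem~\ref{main1} gives $\Phi_\bb^*(k,f)\le\Phi^*(k,f)=O(k^{2/(1-2\vartheta)})$. By \eqref{capest} and the geometric growth of $(N_j)$,
\[
H(N,f)\le\sum_{j<\nu(N)}\big(3+\min\{N,N_{j+1}\}^{1-2\vartheta}\big)=O(1+N^{1-2\vartheta}).
\]
So Theorem~\ref{main2} gives the matching lower bound.

(iii) By \eqref{capest}, all capacities are at most $3$, so $H(N,f)\le4\nu(N)$. For $j\ge1$,
\[
f(N_j)\le2\bb(N_j)<2(N_{j+1}+3)^2\le G(N_{j+1})\le N_{j+2}.
\]
By induction $m_r\le N_{2r+1}$, and so $H(N,f)\ge h\ge\lfloor\nu(N)/2\rfloor$. Theorem~\ref{main2} now places $\Phi^*_\bb(k,f)$ between $N_{\lceil c^2(k+1)^2/4\rceil-1}$ and $N_{288(k+1)^2}$. Finally, $N_{j+1}\le\bb(N_j)\le N_{j+2}$ for $j\ge1$, and $N_1\le\bb^{(N_1)}(0)$. Hence $\bb^{(r)}(0)\le N_{2r+1}$ and $N_j\le\bb^{(N_1+j)}(0)$, which gives the result.
\end{proof}

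Our examples use skew operators, and we now show that subdifferentials cannot replace them. Let $\A=\partial\varphi$, with $\varphi$ proper, convex and lower semicontinuous. Given an instance and an index $m$, the \emph{restart at $m$} is the unanchored iteration $\bar x_m:=x_m$, $\bar x_{n+1}:=J_{\beta_n}(\bar x_n)$. It stays in $\mathbb B$. Put $w_n:=(\bar x_n-\bar x_{n+1})/\beta_n\in\A(\bar x_{n+1})$ and $\Sigma_n:=\sum_{i=m}^n\beta_i$. For $n\ge m$,
\begin{equation}\label{restart}
\|x_n-\bar x_n\|\le2\sum_{i=m}^{n-1}\alpha_i\qquad\text{and}\qquad\|w_n\|\le\frac1{\Sigma_n} .
\end{equation}
The first inequality follows from nonexpansiveness and $\|x_{n+1}-y_n\|\le2\alpha_n$. The second is a known estimate for the proximal point algorithm (see \cite{GY}). To check it, use the subgradient inequality at $\bar x_{n+1}$, tested at $p$ and at $\bar x_n$, together with $\|w_{n+1}\|\le\|w_n\|$. These show that
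\[
\|\bar x_{n+1}-p\|^2+2\Sigma_n(\varphi(\bar x_{n+1})-\varphi(p))+\Sigma_n^2\|w_n\|^2
\]
is nonincreasing in $n$ and is at most $\|\bar x_m-p\|^2\le1$.

\begin{proposition}\label{blocks}
For every $\varepsilon\in\,]0,1]$ there are $\gamma>0$ and $K\in\N$ with the following property. Consider an instance with $\A=\partial\varphi$, and indices $n_0<\dots<n_K$ such that each block $[n_l,n_{l+1}[$ has $\alpha$-sum in $[\gamma,2\gamma]$. Then $\osc(n_l,n_{l+1})\le\varepsilon$ for some $l<K$.
\end{proposition}

\begin{proof}
Put $L:=\lceil4/\varepsilon\rceil$, and choose $\gamma$ with $8(L+1)\gamma\le\varepsilon/2$ and $48\gamma\le\varepsilon^2/16$. Choose $P\in\N$ so large that $\Lambda:=\frac2L2^{\lfloor(P-1)/L\rfloor}$ satisfies
\[
4e^{-P\gamma}+\frac{4P+8}\Lambda\le\frac{\varepsilon^2}8 .
\]
In particular $\Lambda\ge1$. Let $q:=\lceil16/\varepsilon^2\rceil$ and $K:=L+(5q+1)P$. Suppose that $\osc(n_l,n_{l+1})>\varepsilon$ for all $l<K$, and let $\sigma_l$ be the sum of the step sizes in block $l$.\\

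\textbf{Claim:} If $L\le l$ and $l+P\le l'<K$, then $\sigma_{l'}\ge\Lambda\sigma_l$.

\textbf{Proof of the Claim:} For $L\le l<K$, apply \eqref{restart} to the restart at $n_{l-L}$. It gives
\[
\varepsilon<\osc(n_l,n_{l+1})\le\frac{\sigma_l}{\sigma_{l-L}+\dots+\sigma_{l-1}}+8(L+1)\gamma .
\]
Hence $\sigma_l\ge\frac2L(\sigma_{l-L}+\dots+\sigma_{l-1})$. So $\sigma_l$ is at least $2/L$ times each of its $L$ predecessors, and at least twice the smallest of them. By induction on $l'>l$, we get $\sigma_{l'}\ge\frac2L2^{\lfloor(l'-l-1)/L\rfloor}\sigma_l$.\hfill$\blacksquare$\\

For $a\le5q$, let \emph{stage} $a$ consist of the blocks $l\in[L+aP,L+(a+1)P[$, and let $U_a$ be the sum of its step sizes. By the Claim, $U_{a+1}\ge\Lambda U_a$, and $\sigma_l\ge\Lambda U_a/P$ for every block $l$ of stage $a+2$ or later. Since $\rho$ is nondecreasing with values in $[0,1]$, there is $a\in\{0,5,\dots,5q-5\}$ such that $s:=U_a$ and $t:=U_{a+5}$ satisfy $\rho(t)-\rho(s)\le\varepsilon^2/16$.

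Let $n$ lie in a block $l$ of stage $a+3$ or $a+4$, and restart at $n_{l-1}$. By \eqref{restart},
\[
\|y_n-\bar x_{n+1}\|\le\|x_n-\bar x_n\|\le8\gamma\qquad\text{and}\qquad\|w_n\|\le\frac1{\sigma_{l-1}}\le\frac P{\Lambda s}.
\]
Applying \eqref{far} to $\bar x_{n+1}$, we obtain $\|x_0-y_n\|^2\ge\rho(s)-4P/\Lambda-32\gamma$. Also $\alpha_n\le2\gamma$. So Lemma~\ref{local}(ii) applies to these two stages, with $r=4P/\Lambda+48\gamma$. Their step sizes add up to at most $2t/\Lambda$, and stage $a+3$ has $\alpha$-sum at least $P\gamma$. Therefore, for every block $l$ of stage $a+4$ and every $n\in[n_l,n_{l+1}]$,
\[
\|x_n-z_t\|^2\le\frac{\varepsilon^2}{16}+\frac{4P}\Lambda+48\gamma+4e^{-P\gamma}+\frac8\Lambda\le\frac{\varepsilon^2}4 .
\]
This gives $\osc(n_l,n_{l+1})\le\varepsilon$, a contradiction.
\end{proof}

\begin{theorem}\label{main3}
Let $\alpha_n=1/(n+2)$, let $\BB$ be arbitrary, and let $f(n)=n+g(n)$ with $g\ge1$ monotone. Define $\omega_\partial$ like $\omega$, but using only the instances in which $\A$ is a subdifferential. Then
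\[
\lim_{N\to\infty}\omega_\partial(N,f)=0\quad\text{if and only if}\quad\liminf_{n\to\infty}\frac{g(n)}n=0 .
\]
\end{theorem}

\begin{proof}
Assume that $\liminf g(n)/n=0$, and let $\varepsilon\in\,]0,1]$. Take $\gamma$ and $K$ from Proposition~\ref{blocks}, and put $C:=\lceil3e^{2\gamma K}\rceil$. Since $g$ is monotone, there is $n_0\ge1/\gamma$ with $g(Cn_0)\le\gamma n_0$. Let $n_{l+1}$ be least such that $[n_l,n_{l+1}[$ has $\alpha$-sum at least $\gamma$. This sum is then at most $2\gamma$, and
\[
n_{l+1}-n_l\ge\gamma n_0,\qquad n_K+2\le e^{2\gamma K}(n_0+2)\le Cn_0 .
\]
So $f(n_l)\le n_{l+1}$ for all $l<K$. The proposition gives $\omega_\partial(N,f)\le\varepsilon$ for all $N\ge n_K$.

If instead the lower limit is positive, then $g(n)\ge\kappa(n+1)$ for all $n$, for some $\kappa\in\,]0,1]$. Put $r_0:=0$ and $r_{j+1}:=r_j+\lceil\kappa(r_j+1)\rceil\le f(r_j)$. Since $f$ is strictly increasing, every window contains some $r_j$. Consider the real sequence
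\[
\xi_0:=1,\qquad(n+2)\xi_{n+1}:=1+\frac{(n+1)\xi_n}{1+\tau_n},
\]
where $\tau_{r_j}\in\{0,1\}$ and all other $\tau_n$ are $0$. Whatever the choices, $(r_{j+1}+1)\xi_{r_{j+1}}\ge r_{j+1}-r_j$. Hence $\xi_{r_j}\ge\kappa/2$ for all $j$. The two choices of $\tau_{r_j}$ lead to values of $\xi_{r_j+1}$ that differ by at least $\xi_{r_j}/4$. So we can choose recursively in such a way that $|\xi_{r_j+1}-\xi_{r_j}|\ge\kappa/16$ for all $j$.

Given $N$, replace the zeros among the $\tau_n$ with $n<f(N)$ by small positive numbers. By continuity we can do this so that the jumps at the indices $r_j<f(N)$ remain at least $\kappa/20$. Choose $\lambda>0$ so small that $\beta_n:=\tau_n/\lambda\ge\ell_n$ for $n<f(N)$, and put $\beta_n:=\ell_n+1$ afterwards. The instance on $\R$ with $\varphi(x)=\lambda x^2/2$ and $x_0=1$ has $x_n=\xi_n$ for $n\le f(N)$. Hence $\omega_\partial(N,f)\ge\kappa/20$ for every $N$.
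\end{proof}

\begin{finalremarks}\hfill\\
\indent All our examples are error-free, so the lower bounds apply to every rate valid under the hypotheses of \cite{Pin}. In the other direction, Theorem~\ref{main2} gives $\Phi^*_\bb(k,f)\le m_{144(k+1)^2}$. For the error-free iteration, $144(k+1)^2$ applications of $f$, each followed by rounding up to the start of an epoch, are therefore enough. An arbitrary $\bb$ can be increased to a large one, so a bound of this form is always available.

The matching lower bound is proved only for large $\bb$. It also uses the freedom, allowed by Theorem~\ref{xu}, to let the step sizes oscillate. We do not determine the least bound when $\bb$ is close to $(\ell_n)$, or when the step sizes are required to be monotone. No attempt was made to optimize the constants.
\end{finalremarks}

\begin{thebibliography}{99}\small
\bibitem{AR} J. Avigad and J. Rute, \emph{Oscillation and the mean ergodic theorem for uniformly convex Banach spaces}, Ergodic Theory Dynam. Systems 35 (2015), 1009--1027.
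\bibitem{BL} H. Br\'ezis and P.-L. Lions, \emph{Produits infinis de r\'esolvantes}, Israel J. Math. 29 (1978), 329--345.
\bibitem{Duf} R. J. Duffin, \emph{The extremal length of a network}, J. Math. Anal. Appl. 5 (1962), 200--215.
\bibitem{DL} N. Dumitru and L. Leu\c stean, \emph{Rates of metastability for a generalization of the Halpern iteration}, arXiv:2611.27798 (2026).
\bibitem{GY} G. Gu and J. Yang, \emph{Tight convergence rate in subgradient norm of the proximal point algorithm}, arXiv:2301.03175 (2023).
\bibitem{Gul} O. G\"uler, \emph{On the convergence of the proximal point algorithm for convex minimization}, SIAM J. Control Optim. 29 (1991), 403--419.
\bibitem{KT} S. Kamimura and W. Takahashi, \emph{Approximating solutions of maximal monotone operators in Hilbert spaces}, J. Approx. Theory 106 (2000), 226--240.
\bibitem{Koh08} U. Kohlenbach, \emph{Applied Proof Theory: Proof Interpretations and their Use in Mathematics}, Springer, 2008.
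\bibitem{Koh11} U. Kohlenbach, \emph{On quantitative versions of theorems due to F. E. Browder and R. Wittmann}, Adv. Math. 226 (2011), 2764--2795.
\bibitem{Koh20} U. Kohlenbach, \emph{Quantitative analysis of a Halpern-type Proximal Point Algorithm for accretive operators in Banach spaces}, J. Nonlinear Convex Anal. 21 (2020), 2125--2138.
\bibitem{LP} L. Leu\c stean and P. Pinto, \emph{Quantitative results on a Halpern-type proximal point algorithm}, Comput. Optim. Appl. 79 (2021), 101--125.
\bibitem{Neu} E. Neumann, \emph{Computational problems in metric fixed point theory and their Weihrauch degrees}, Log. Methods Comput. Sci. 11(4) (2015).
\bibitem{Pin} P. Pinto, \emph{A rate of metastability for the Halpern type Proximal Point Algorithm}, Numer. Funct. Anal. Optim. 42 (2021), 320--343; arXiv:1912.12468.
\bibitem{Roc} R. T. Rockafellar, \emph{Monotone operators and the proximal point algorithm}, SIAM J. Control Optim. 14 (1976), 877--898.
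\bibitem{Sip} A. Sipo\c s, \emph{Abstract strongly convergent variants of the proximal point algorithm}, Comput. Optim. Appl. 83 (2022), 349--380.
\bibitem{Tao} T. Tao, \emph{Norm convergence of multiple ergodic averages for commuting transformations}, Ergodic Theory Dynam. Systems 28 (2008), 657--688.
\bibitem{Xu} H.-K. Xu, \emph{Iterative algorithms for nonlinear operators}, J. London Math. Soc. 66 (2002), 240--256.
\end{thebibliography}

\end{document}
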